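# Approximation Schemes for Fractional Global Routing on Multilayer Grids With Sufficient Via Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Known algorithms for the linear programming relaxation of global routing inherit the approximation ratio of their Steiner tree subroutine. Already on two layers, this ratio cannot approach one unless P = NP. We show that the loss can nevertheless be avoided. Suppose that the number of layers is bounded, that the layers of each tile are connected by vias, and that a via costs at most a constant times as much as an adjacent wire edge, in relative congestion and in length. Then the relaxation has a randomized polynomial-time approximation scheme. Capacities, blockages, and net sizes are otherwise arbitrary, and the weighted netlength may be bounded. Without the condition on the cost of vias, the problem is APX-hard. Suppose in addition that the tiles form a complete grid of bounded aspect ratio, that capacities differ by a bounded factor, and that each net has a single width. Then the maximum relative congestion can be minimized to within any fixed factor $1+\epsilon$ in almost linear time, with an implicitly represented solution.**

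***Index Terms*—Approximation scheme, global routing, Steiner tree packing, VLSI.**

## I. Introduction

GLOBAL routing asks for one Steiner tree per net in a capacitated grid with several layers. The standard approach with a performance guarantee solves a linear programming relaxation and applies the randomized rounding of Raghavan and Thompson [2]. This paper studies how well the relaxation itself can be solved.

Carden *et al.* [3] treated it by multicommodity flow techniques. Albrecht [1] adapted the method of Garg and Könemann [4] and solved instances from large chips. Müller *et al.* [5] and Blankenburg [6] generalized and accelerated this approach. For $k$ nets and $m$ edges, the algorithm of [6] achieves the ratio $\sigma(1+\epsilon)$ with $O((k+m)\epsilon^{-2}\log m)$ calls to a $\sigma$-approximate Steiner tree subroutine.

Albrecht's analysis assumes $\sigma=1$, and he points out that his subroutine does not meet this assumption beyond three terminals. Polynomial time allows, for example, $\sigma=\ln 4+\epsilon$ [7]. Planar graphs have an approximation scheme [9], but two layers suffice to simulate any graph, and then $\sigma<96/95$ is NP-hard [8]. Moreover, in general graphs, packing Steiner trees fractionally is exactly as hard to approximate as finding a shortest one [10].

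The running time is a second difficulty, since every call may search the whole grid. Even for two-terminal nets in general graphs, the scheme of Mądry [11] has a running time bound of about $m+k$ times the number of vertices. The faster algorithm of Haeupler *et al.* [12] loses a constant factor.

We remove the factor $\sigma$ for grids with a bounded number of layers whose vias are not much scarcer than the adjacent wire edges (Theorem 1). We do not find a nearly shortest tree for each net. Instead, we find a tree whose error is a small fraction of the length of a comparison tree and of the vias that this tree *passes*. This can be large for one net. Summed over all nets it is small, because the capacities limit how many nets pass each via.

If the grid is complete and has bounded aspect ratio, the capacities are comparable, and each net has one width, we also minimize the congestion in almost linear time (Theorem 2). Neither result restricts the number of terminals of a net.

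The decomposition behind Theorem 1 follows Le's embedding of planar metrics into graphs of logarithmic treewidth [14], which improves on [13]. Hitting sets for balls, separators made of rooted paths, and a threshold cut all appear there. We need every edge to survive with all its layers, so we give a full proof of a suitable version.

Theorem 2 uses Arora's shifted dissection, portals, and patching [15], the random representatives of subgrids of Maggs *et al.* [16], and the rank-based method of Bodlaender *et al.* [17]. Its main new step is a patching rule whose extra load is small on *every* edge, although it leaves only $o(\log n)$ crossings per cell in a graph with $n$ vertices.

Section II defines the model and states the results. Theorem 1 is proved in Sections III and IV, and Theorem 2 in Sections V–VII. Section VIII shows that the condition on the vias cannot be dropped.

## II. Problem Formulation

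A *layered grid* is a connected simple graph $G=(V,E)$ whose vertices are partitioned into *tiles*. Each tile has at most $L$ vertices and induces a connected subgraph. Edges inside a tile are *vias*, and all other edges are *wires*. The *tile graph* $\bar G$ joins two tiles if there is a wire between them, and it must be a subgraph of a rectangular grid. Blocked vertices and edges are simply absent. Let $n=|V|$ and $m=|E|$.

Each edge has a capacity $c(e)>0$ and a length $l(e)\ge0$. Net $i\in\{1,\dots,k\}$ has a set $N_i$ of at least two terminals, widths $w_{i,e}>0$, and a weight $g_i\ge0$. Let $p=\sum_i|N_i|$, and let $\mathcal T_i$ consist of all trees in $G$ that contain $N_i$. As in [1], the *fractional global routing problem* is to minimize $\lambda$ over $x\ge0$ subject to

$$\sum_{i,T:\,e\in T\in\mathcal T_i}w_{i,e}x_{i,T}\le\lambda c(e)\quad(e\in E),\qquad \sum_{T\in\mathcal T_i}x_{i,T}=1\quad(i=1,\dots,k),\tag{1}$$

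and, if a target $B>0$ for the weighted netlength is given,

$$\sum_i g_i\sum_{T\in\mathcal T_i}l(T)\,x_{i,T}\le\lambda B.\tag{2}$$

We write $\lambda^*$ for the optimum value and $x^*$ for a fixed optimum solution.

The *via condition* with constant $\kappa\ge1$ requires

$$\frac{w_{i,e}}{c(e)}\le\kappa\,\frac{w_{i,f}}{c(f)}\qquad\text{and}\qquad l(e)\le\kappa\,l(f)\tag{3}$$

for every net $i$, every via $e$, and every wire $f$ with an end in the tile of $e$. The condition is local, so capacities may vary arbitrarily across the chip. For the chips in [1, Table I], the average wire capacity is less than five times the average via capacity. Throughout, $A:=\kappa L^2$ and $0<\epsilon\le1/10$.

*Theorem 1:* For a layered grid with rational data satisfying (3), a solution of (1), with or without (2), such that $\lambda\le(1+\epsilon)\lambda^*$ can be computed in expected time $n^{O(\kappa L^3/\epsilon)}$ times a polynomial in the input size.

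Call an instance of (1) *regular* if $\bar G$ is a complete $n_1\times n_2$ grid with $n_2\le n_1\le\kappa n_2$, all capacities lie in $[1,\kappa]$, and $w_{i,e}=w_i$ for all $e$. Individual layers may still be blocked.

*Theorem 2:* Fix $L$, $\kappa$, and $\epsilon$. For a regular instance, a randomized algorithm achieves the following with probability $1-O(1/(n+p))$. In $(n+p)^{1+o(1)}$ arithmetic operations, it computes a number $\Lambda\le(1+\epsilon)\lambda^*$ and an implicit solution $x$ of (1) with $\lambda=\Lambda$. For any net $i$, a tree $T$ can then be drawn with probability $x_{i,T}$ in time $|T|\,n^{o(1)}$.

Both theorems give integral routings when the widths are small. Consider (1) alone, and suppose that $w_{i,e}/c(e)\le\epsilon^2\lambda^*/(3\ln 2m)$ for all $i$ and $e$. Draw one tree per net independently, as in [2]. By the Chernoff bound, the maximum relative congestion is at most $(1+\epsilon)^2\lambda^*$ with probability at least $1/2$.

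In the proofs it suffices to obtain the ratio $1+O(\epsilon)$, with an absolute constant, and to rescale $\epsilon$.

## III. Unfolding the Tile Graph

In this section, $\Gamma$ is a simple planar graph with positive edge lengths $\ell$ and distance function $d$. A *ball* is a set $\{v:d(x,v)<t\}$ with $x\in V(\Gamma)$.

We use the following theorem on $\epsilon$-nets [19]. The *traces* of a set family on $Y$ are the intersections of its members with $Y$. Suppose that an explicitly given family has $O(|Y|j^{O(1)})$ traces of size at most $j$ on every nonempty $Y$, for every $j\ge1$. Then, for any probability measure and any $s>1$, one can find in expected polynomial time $O(s)$ points that meet every member of measure greater than $1/s$.

*Lemma 1:* If $\Gamma$ is connected, its balls satisfy the hypothesis of this theorem.

*Proof:* We count as in [20]. Assign each vertex to its nearest point of $Y$, breaking ties by a fixed order. The resulting Voronoi regions are connected.

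Suppose that a ball around $x$ has trace $\{a,b\}$. Let $v$ lie on a shortest path from $x$ to $b$, and let $v$ be assigned to $z$. Then $d(x,z)\le d(x,v)+d(v,b)=d(x,b)$, so $z\in\{a,b\}$. The same holds on a shortest path from $x$ to $a$. Hence the regions of $a$ and $b$ are adjacent. The traces of size two therefore form a planar graph. There are at most $3|Y|$ of them, and no set of five points is shattered.

For $j\ge2$, join two points of $Y$ if they lie in a common trace of size at most $j$. Keep each point with probability $1/j$. A joined pair becomes a trace on the sample with probability at least $1/(3j^2)$, so there are at most $9j|Y|$ joined pairs. This bound also applies to every subset of $Y$. The graph of joined pairs is thus $18j$-degenerate and has $O(|Y|j^3)$ cliques with at most four vertices.

By Pajor's lemma [21], a family has no more members than it has shattered sets. Every set shattered by the traces of size at most $j$ is one of these cliques. ■

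In a rooted forest, the *root path* of a vertex is its path to the root of its tree. The next lemma is a form of the Voronoi separators of [22] and [14].

*Lemma 2:* Suppose that $\Gamma$ has at least three vertices and a rooted spanning forest with root set $S$. Given two measures on $V(\Gamma)$, one can find in polynomial time a union $X$ of $O(\sqrt{|S|})$ root paths such that every component of $\Gamma-X$ has at most half of each measure.

*Proof:* Extend $\Gamma$ to a triangulation, and move the mass of each vertex to an incident face. From the dual graph, delete the edges dual to the forest. The remaining graph is connected and has cyclomatic number $|S|-1$. Removing leaves and suppressing vertices of degree two leaves $O(|S|)$ vertices. The planar separator theorem [23] therefore gives it a tree decomposition of width $O(\sqrt{|S|})$.

For each measure, remove a bag that leaves at most half of the mass in every component. Let $X$ be the union of the root paths of all corners of the removed faces.

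Consider a remaining component of faces. Its *boundary* consists of the edges with exactly one side in the component, and it has even degree at every vertex. A boundary edge outside the forest belongs to a removed face, so its ends are in $X$. For a boundary edge in the forest, consider the cut around the subtree below it. By parity, this cut contains another boundary edge, which is outside the forest. The subtree thus contains a corner of a removed face, and again both ends are in $X$.

Consequently, all faces around a vertex outside $X$ lie in one remaining component. Adjacent vertices share a face, so each component of $\Gamma-X$ has moved all its mass to one such component. ■

An *unfolding* of $\Gamma$ is a graph $H$ made of copies of vertices and edges of $\Gamma$. A copy of $e=uv$ joins a copy of $u$ to a copy of $v$ and has length $\ell_e$. Each vertex $v$ has a distinguished copy $\hat v$, its *home*. Each edge $e=uv$ has a distinguished copy $u'v'$, and its *detour* is

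$$\xi_e:=d_H(\hat u,u')+d_H(\hat v,v').$$

In particular, $d_H(\hat u,\hat v)\le\ell_e+\xi_e$.

*Lemma 3:* Let $\Gamma$ have at most $n$ vertices and edge weights $\alpha\ge0$, and let $0<\delta\le1$. In expected polynomial time, one can find an unfolding with finite detours, together with a tree decomposition of width $O(\delta^{-1}\log n)$, such that

$$\sum_e\alpha_e\xi_e\le\delta\sum_e\alpha_e\ell_e.$$

*Proof:* For a parameter $s$, let $q=O(\sqrt s)$ bound the number of paths in Lemma 2 when the roots come from Lemma 1. Put $\gamma:=3q/s$. Choose $s=\Theta(\delta^{-2}\log^2n)$ such that

$$\gamma\le1/8\qquad\text{and}\qquad(1+32\gamma)^{\lceil\log_{4/3}n\rceil}\le1+\delta.$$

We proceed recursively. A call receives a weighted graph $\Gamma$ and a set $R$ of at most $8q$ vertices whose homes must lie in the root bag. Initially $R=\emptyset$. Components are treated separately, and their decompositions are attached to a bag containing the homes of $R$. If $\Gamma$ has at most $8q$ vertices, take $H=\Gamma$ with one bag. Otherwise, let $W:=\sum_e\alpha_e\ell_e$ and proceed as follows.

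*Step 1: the corridor.* Consider three measures: the counting measure on $V(\Gamma)$, the counting measure on $R$, and $v\mapsto\sum_{e\ni v}\alpha_e\ell_e$. Normalize and average those that are nonzero. Lemma 1 gives a set $S$ such that every ball missing $S$ has at most a fraction $3/s$ of each measure.

Let $\rho(v):=d(v,S)$. Apply Lemma 2 to a shortest path forest rooted at $S$ and to the two counting measures. Let $Z:=X\cap S$, so that $|Z|\le q$, and define

$$C_\tau:=\{v:d(v,X)\le\tau\rho(v)\},\qquad C:=C_{1/3}.$$

Let $u\in C\setminus Z$, so that $\rho(u)>0$. Let $u^\circ$ be a nearest vertex of $X$, lying on the chosen root path of $x$. We have $\rho(u^\circ)\ge2\rho(u)/3>d(u,u^\circ)$, and hence

$$d(x,u)<d(x,u^\circ)+\rho(u^\circ)=\rho(x).$$

Thus $q$ balls missing $S$ cover $C\setminus Z$. This set has at most a fraction $\gamma$ of each of the three measures.

Let $P_u$ follow a shortest path from $u$ to $u^\circ$ and then the root path to $Z$. Its length is at most $2\rho(u)$. It stays in $C$, because along the first part $d(\cdot,X)$ decreases at least as fast as $\rho$.

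*Step 2: the pieces.* Merge components of $\Gamma-X$ into groups as long as each group has at most half of both counting measures. In the end, at most one group has at most a quarter of both, so there are at most seven groups.

Let piece $\Gamma_j$ be induced by group $j$ together with $C$, and put $R_j:=(R\cap V(\Gamma_j))\cup Z$. Then

$$|V(\Gamma_j)|\le\tfrac58|V(\Gamma)|+q\le\tfrac34|V(\Gamma)|,\qquad|R_j|\le\tfrac58|R|+q\le8q.$$

*Step 3: the weights.* Choose $\tau$ uniformly from $[0,1/3]$. Assign the vertices of $C_\tau$, and the edges between them, to piece 1. Assign every other vertex, with all its incident edges, to the piece of its group. This is consistent because $X\subseteq C_\tau$.

Each edge keeps its weight in the piece to which it is assigned and starts with weight zero elsewhere. Call $e=uv$ *cut at $u$* if $u\in C_\tau\setminus Z$ and $v\notin C_\tau$. In this case, add $\alpha_e$ to the weight of every edge of $P_u$, once in piece 1 and once in the piece of $v$.

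If $e$ is cut at $u$, then

$$d(u,X)\le\tau\rho(u)\le\tau\rho(v)+\tfrac13\ell_e<d(u,X)+\tfrac43\ell_e.$$

This has probability at most $4\ell_e/\rho(u)$, and it adds at most $4\alpha_e\rho(u)$ to the weighted length. The expected total addition is therefore at most

$$16\sum_{u\in C\setminus Z}\ \sum_{e\ni u}\alpha_e\ell_e\le32\gamma W.$$

By trying all distinct sets $C_\tau$, we find one for which the weighted lengths $W_j$ of the pieces satisfy $\sum_jW_j\le(1+32\gamma)W$.

*Step 4: gluing.* Unfold the pieces recursively. For each $z\in Z$, identify its homes in all pieces. Every vertex and edge takes its distinguished copy from the piece to which it was assigned. A new root bag with the homes of $R\cup Z$, joined to the root bags of the pieces, gives a tree decomposition with bags of size at most $9q$.

Let $\alpha^j$ and $\xi^j$ be the weights and detours in piece $j$. An edge $e$ assigned to piece $j$ has $\xi_e\le\xi^j_e$ unless it is cut. If it is cut at $u$, the homes of $u$ in pieces 1 and $j$ are connected through the end of $P_u$, so

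$$\xi_e\le\xi_e^j+\sum_{f\in P_u}(\ell_f+\xi_f^1)+\sum_{f\in P_u}(\ell_f+\xi_f^j).$$

All detours are thus finite, and the definition of the weights gives

$$\sum_e\alpha_e(\ell_e+\xi_e)\le\sum_j\sum_e\alpha^j_e(\ell_e+\xi^j_e).$$

Steps 1–4 are nested at most $\lceil\log_{4/3}n\rceil$ deep. By induction, the left side is at most $(1+\delta)W$. The total number of vertices grows by a factor of at most seven per level, so the construction is polynomial. ■

## IV. Solving the Problem for Arbitrary Capacities

We use a standard consequence of the ellipsoid method [24], in the manner of Carr and Vempala [25].

*Lemma 4:* Suppose that, for every rational probability vector $\pi$, a procedure returns a vector $v$ of encoding length at most $b$ with $\pi\cdot v\le0$. Then a componentwise nonpositive convex combination of returned vectors can be found. The time and the number of calls are polynomial in $b$ and the dimension.

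*Proof:* Run the ellipsoid method on the system $\pi\ge0$, $\pi\cdot v\ge1$, where $v$ ranges over the possible answers. After normalizing a nonnegative trial point, the procedure supplies a violated inequality. At zero, any answer does so. The method stops with polynomially many inequalities that are already infeasible. By Farkas' lemma, their vectors have the required combination. ■

For a wire $f$, let $\operatorname{via}(f)$ be the set of all vias in the two tiles that $f$ joins.

*Theorem 3:* Let $G$ be a layered grid with positive rational edge lengths $y$. Let $N\subseteq V$ and $0<\delta\le1$. In expected time $n^{O(L/\delta)}$ times a polynomial in the input size, one can find a tree $T$ containing $N$ such that, for every tree $T'$ containing $N$,

$$y(T)\le(1+\delta)\,y(T')+\delta\sum_{\text{wires }f\in T'}y(\operatorname{via}(f)).\tag{4}$$

*Proof:* For an edge of $\bar G$, let $\ell$ be the length of the shortest wire between its two tiles plus the total length of their vias. Apply Lemma 4 to the vectors $\xi-\delta\ell$ supplied by Lemma 3. We obtain polynomially many unfoldings of $\bar G$ and a distribution on them with $\mathbb E\xi\le\delta\ell$ on every edge.

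In each unfolding, replace every vertex by a copy of its tile, including the vias. Replace every edge by copies of all wires between its two tiles. The resulting graph $\hat H$ has treewidth $O(L\delta^{-1}\log n)$.

Given a tree decomposition of width $t$, a shortest Steiner tree can be computed in time $2^{O(t)}$ times a polynomial [17]. Do this in every $\hat H$ for the copies of $N$ in the home tiles. Project the shortest result to $G$, and let $T$ be a spanning tree of the projection. This does not increase the length.

It remains to lift $T'$ to $\hat H$. Place its vertices and vias in the home tiles, and place each wire on the distinguished copy of its edge of $\bar G$. By the choice of $\ell$, a nontrivial path in the unfolding lifts to a walk of no greater length between any prescribed vertices of its end tiles. The ends of a wire can therefore be connected to their home copies at a total cost of at most its detour.

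The expected cost of this connection for wire $f$ is at most $\delta(y_f+y(\operatorname{via}(f)))$. Summing over the wires of $T'$ proves (4). ■

*Proof of Theorem 1:* Let $\pi$ be a probability vector with entries $\pi_e$ for the capacity constraints and $\pi_0$ for (2). If (2) is absent, omit the terms with index zero. Define

$$y_e:=\frac{\pi_e+\epsilon/m}{c(e)},\qquad y_0:=\frac{\pi_0}{B},\qquad\Phi:=\sum_ec(e)y_e+By_0=1+\epsilon.$$

For each net $i$, apply Theorem 3 with $\delta:=\epsilon/(5A)$ and lengths $y^i_e:=w_{i,e}y_e+g_il(e)y_0$. Call the result $T_i$.

Feasibility of $x^*$ gives $\sum_{i,T}x^*_{i,T}\,y^i(T)\le\lambda^*\Phi$. For $e\in\operatorname{via}(f)$, condition (3) gives

$$y^i_e\le\kappa\Big(c(e)y_e\,\frac{w_{i,f}}{c(f)}+g_il(f)y_0\Big).$$

A via belongs to $\operatorname{via}(f)$ for at most $4L^2$ wires $f$, and $|\operatorname{via}(f)|\le L^2$. By the capacity constraints of the wires and by (2),

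$$\sum_{i,T}x^*_{i,T}\sum_{\text{wires }f\in T}y^i(\operatorname{via}(f))\le4A\lambda^*\Phi.$$

Averaging (4) over $x^*$ now yields

$$\sum_iy^i(T_i)\le(1+5A\delta)\lambda^*\Phi=(1+\epsilon)^2\lambda^*.$$

Let $v$ list the relative congestions of the routing $T_1,\dots,T_k$ and its weighted netlength divided by $B$. We have shown that $\pi\cdot v\le(1+\epsilon)^2\lambda^*$. For any $\Lambda\ge(1+\epsilon)^2\lambda^*$, Lemma 4 therefore applies to the vectors $v-\Lambda\mathbf1$. It produces a fractional routing with $\lambda\le\Lambda$.

Since $|\log\lambda^*|$ is polynomially bounded, we can try all relevant powers of $1+\epsilon$ for $\Lambda$. A trial is abandoned as soon as $\pi\cdot v>\Lambda$. The smallest successful value is at most $(1+\epsilon)^3\lambda^*$. ■

## V. Hubs and Light Patterns

From here through Section VII, the instance is regular. We replace the unfoldings by a few graphs that do not depend on the dual variables.

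Let $D$ be the power of two with $n_1\le D<2n_1$, and let $h:=\log_2(2D)$. Let $P$ and $r$ be the smallest powers of two with

$$P\ge\frac{2000Ah}{\epsilon},\qquad r\ge\frac{2000A}{\epsilon},\qquad r\log_2r\ge\frac{2000Ah}{\epsilon}.\tag{5}$$

Then $8\le r\le P$. For fixed $L$, $\kappa$, and $\epsilon$, we have $P=\Theta(h)$ and $r=\Theta(h/\log h)$.

Shift the tile coordinates by a uniformly random $a\in\{0,\dots,D-1\}^2$, so that the chip lies in $[0,2D)^2$. For a power of two $s\le2D$, a *cell of size $s$* is a dyadic $s\times s$ square that contains a tile.

A *line* separates two consecutive columns or rows of the chip. If their shifted coordinates are $j-1$ and $j$, its *level* is the largest power of two dividing $j$. For every line and every real $t>0$,

$$\Pr[\text{level}\ge t]\le1/t.\tag{6}$$

For a line of level $t\ge r$, let $q$ now denote the largest power of $r$ not exceeding $t$. The *segments* of the line are its dyadic pieces of length $q$.

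The graph $H_a$ has the vertices of $G$ and one *hub* for each cell of size at most $\lceil D/P\rceil$. Its *old edges* are the edges of $G$, except the wires that cross lines of level at least $r$. It has three kinds of *new edges*.

1. *Links* join each vertex to the hub of its tile, and each hub to the hub of its parent cell, if there is one.
2. For each line of level $t\ge r$, *rungs* join the hubs of cells of size $\lceil t/P\rceil$ that face each other across the line.
3. On each side of each segment of such a line, *rails* join the hubs of consecutive cells of size $\lceil q/P\rceil$ that lie along the segment.

Since $t<rq\le Pq$, every rung crosses a single segment. The *anchor* of a link is the cell of its upper end. The anchor of a rung or rail is the first of its two cells in coordinate order. The *size* of a new edge is the size of its anchor. Each cell anchors $O(L)$ edges.

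For a cell $Q$, let $V(Q)$ consist of the vertices in its tiles and the hubs of all cells contained in it. Let $\partial Q$ be the set of edges of $H_a$ with exactly one end in $V(Q)$.

The set $\partial Q$ contains at most one link. Rungs and rails of a line through the interior of $Q$ do not leave $V(Q)$, because the level of that line is less than the size of $Q$. A line along a side of $Q$ has level at least the size of $Q$. It contributes either at most $L^2r$ old edges, or at most $P$ rungs and two rails. Hence

$$|\partial Q|\le4\max\{P,L^2r\}+9.\tag{7}$$

A *pattern* for net $i$ is a connected subgraph $F$ of $H_a$ that contains $N_i$. It is *light* if $|F\cap\partial Q|\le r':=4L^2r+9$ for every cell $Q$.

A pattern is *realized* in $G$ as follows. For every cell of size $s$ with a hub, fix an $s\times s$ square of the chip that contains all tiles of the cell. This is possible because $P\ge2\kappa$ implies $s\le n_2$. Each hub of $F$ independently picks a uniformly random tile of its square and is placed on a fixed vertex of that tile. Each new edge becomes a path in $G$ whose tiles run first horizontally and then vertically. Together with the old edges of $F$, these paths form a connected subgraph $U$ containing $N_i$.

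For each $e\in E$, fix a tile $\tau(e)$ that contains one of its ends. For a new edge $f$ of size $s$, put $u_f(e):=3/s$ if $\tau(e)$ lies in the $5s\times5s$ square centered on the anchor, and $u_f(e):=0$ otherwise. For an old edge $f$, let $u_f$ be its incidence vector.

The path of a new edge stays in this square. It visits a given tile only if its first end is in the row of the tile or its second end is in the column. This has probability at most $1/s+2/s$. Therefore

$$\Pr[e\in U]\le\sum_{f\in F}u_f(e).\tag{8}$$

For dual variables $y\ge0$, define the *price* of $F$ as $\sum_{f\in F}\sum_eu_f(e)y_e$.

*Lemma 5:* Let $\nu:=n+p$, and draw $K=O(APh\epsilon^{-1}\log\nu)$ independent shifts. Let $\operatorname{opt}_i(y)$ be the minimum price of a light pattern for net $i$ in any of the $K$ graphs. With probability at least $1-\nu^{-3}$,

$$\sum_iw_i\operatorname{opt}_i(y)\le(1+2\epsilon)\lambda^*\sum_ec(e)y_e\qquad\text{for all }y\ge0.\tag{9}$$

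*Proof:* For a tree $T$ and a piece $I$ of a line, let $n_T(I)$ be the number of wires of $T$ that cross $I$. The wires between two tiles have total capacity at most $A$, so

$$\sum_{i,T}w_ix^*_{i,T}\,n_T(I)\le A\lambda^*|I|.\tag{10}$$

We turn $T$ into a pattern $F_a(T)$. Replace each wire that crosses a line of level $t\ge r$ by the links from its two ends up to the hubs of size $\lceil t/P\rceil$, and the rung between these hubs. Call a segment $I$ of this line *crowded* if $n_T(I)>rq/t$. For every crowded segment, add all its rails and keep only one of the rungs used.

The result is connected, since the links from each end of a replaced wire pass through a hub on the rails. Every segment now has at most $rq/t$ rungs. A side of a cell lies in a dyadic piece of length $t$, so it has at most $r$ rungs. Thus $F_a(T)$ is light.

The old edges of $F_a(T)$ belong to $T$. It remains to bound, for a fixed edge $e$, the extra load

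$$Y_a(e):=\sum_{i,T}w_ix^*_{i,T}\sum_{\text{new }f\in F_a(T)}u_f(e).$$

*Links and rungs.* A wire causes at most three of these of size $s$, and each anchor contains an end of the wire. They occur only if the line has level at least $r$, when $s=1$, or at least $sP$, when $s\ge2$.

They affect $e$ only if an end of the wire has $L_\infty$ distance less than $3s$ from $\tau(e)$. In each direction, such wires cross at most $6s$ consecutive lines, in pieces of length at most $6s$ that do not depend on $a$. By (10), each line of the required level contributes at most $3\cdot(3/s)\cdot6sA\lambda^*=54A\lambda^*$.

There are never more than two such lines. By (6), their expected number is at most $12/r$ for $s=1$ and at most $12/P$ otherwise. Over all sizes, the contribution is always at most $108Ah\lambda^*$, and its mean is at most $648A\lambda^*(1/r+h/P)$.

*Rails.* Fix a power $q\ge r$ of $r$, and put $s:=\lceil q/P\rceil$. We treat all levels in $[q,rq)$ together. Consider vertical lines, and condition on the vertical coordinate of $a$. This fixes their dyadic pieces of length $q$ and leaves (6) valid.

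A rail that affects $e$ is specified by one of $6s$ consecutive lines, one of five rows of cells, and one of two sides. The line and the row determine a piece $I$ of length $q$. The rail belongs to $F_a(T)$ only if the level of the line exceeds $rq/n_T(I)$. By (6), this has probability at most $n_T(I)/(rq)$. Using (10) and adding the horizontal lines, the expected contribution is at most

$$2\cdot6s\cdot5\cdot2\cdot\frac3s\cdot\frac{A\lambda^*q}{rq}=\frac{360A\lambda^*}{r}.$$

Since $6s<q$, at most one of these lines per direction has level at least $q$. The contribution is therefore always at most $20\cdot(3/s)\cdot A\lambda^*q\le60AP\lambda^*$.

There are at most $h/\log_2r$ values of $q$. Altogether, $Y_a(e)\le200APh\lambda^*$, and by (5),

$$\mathbb E\,Y_a(e)\le648A\lambda^*\Big(\frac1r+\frac hP+\frac h{r\log_2r}\Big)\le\epsilon\lambda^*.$$

By the Chernoff bound, the average of $Y_a(e)$ over the $K$ shifts exceeds $2\epsilon\lambda^*$ with probability at most $\exp(-\epsilon K/(600APh))$. Choose $K$ so that this is at most $1/(m\nu^3)$.

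If this happens for no edge, give each pattern $F_a(T)$ the weight $x^*_{i,T}/K$. Measured by the vectors $u_f$, the load of $e$ is at most $\lambda^*c(e)+2\epsilon\lambda^*\le(1+2\epsilon)\lambda^*c(e)$. Multiplying by $y_e$ and summing gives (9). ■

Using the same segments and rails for $\log_2r$ consecutive levels is what permits $r=o(\log n)$. The next section depends on this.

## VI. Computing Cheapest Patterns

We need the following result [17, Theorem 3.7]. From a list of weighted partitions of a set $J$, one can select at most $2^{|J|}$ *representatives*, in time $2^{O(|J|)}$ times a polynomial in the length of the list. For every partition $\sigma$ of $J$, the selection preserves the minimum weight of a listed partition whose finest common coarsening with $\sigma$ has one block. Real weights can be replaced by their ranks.

*Lemma 6:* Fix $L$, $\kappa$, $\epsilon$, and a shift $a$. After $n^{1+o(1)}$ preprocessing time, one can

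1. change one variable $y_e$ in time $n^{o(1)}$;
2. obtain the price of, and a permanent pointer to, a cheapest light pattern for net $i$ in time $|N_i|\,n^{o(1)}$;
3. draw a realization $U$ from such a pointer in time $|U|\,n^{o(1)}$.

*Proof:* Attach a dummy edge of price zero to one terminal, with its other end outside all cells. It must always be used and is not counted for lightness.

Let $Q$ be a cell, and let $J\subseteq\partial Q$ have at most $r'$ edges besides the dummy. A *partial solution* for $(Q,J)$ is a set $F$ of edges inside $V(Q)$ with two properties. First, $F\cup J$ is light at every cell contained in $Q$. Second, in the graph formed by $F$, the terminals in $Q$, and the inner ends of $J$, every component contains an inner end of $J$. These components define a partition of $J$, whose weight is the price of $F$.

The *table* of $Q$ stores representatives for every $J$. For a single tile, enumerate all partial solutions. For a larger cell, combine one entry of each child with a set $J$, in every way that agrees on shared edges and gives a partial solution. This determines all edges inside $V(Q)$, since the hub of $Q$ is the only possible vertex outside the children. Then select representatives.

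To see that the root table contains an optimum, start with a cheapest light pattern and process the cells from small to large. When $Q$ is reached, the parts in its children are table entries, so the part in $Q$ is one of the enumerated candidates. If $J=\emptyset$, this part is empty. Otherwise, the rest of the pattern induces a partition $\sigma$ of $J$. Replace the part in $Q$ by a representative for $\sigma$ of no greater price. The pattern remains connected and light.

By (7), the size of a table is at most

$$2^{r'+1}\sum_{j\le r'+1}\binom{O(P)}{j}=2^{O(r\log(2P/r))}=2^{O(h\log\log h/\log h)}=n^{o(1)}.$$

A table is thus computed from those of the children in time $n^{o(1)}$.

We maintain all tables for the empty terminal set, without a dummy edge. A query computes new tables only for the $O(h|N_i|)$ cells that contain terminals. A change of $y_e$ affects one old edge and the new edges anchored at no more than 25 cells of each size. Only the $O(h^2)$ cells that contain these edges need new tables. Entries point to the entries from which they were built and are never overwritten, so pointers remain valid.

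Following these pointers, and skipping entries with $J=\emptyset$, lists a pattern in time $n^{o(1)}$ per edge. Its realization $U$ is connected and comes within distance $s$ of every anchor of size $s$ in the pattern. There are therefore $O(1+|U|/s)$ edges of size $s$, and each becomes a path with $O(\min\{s,|U|\})$ edges. Summing over the sizes proves the last claim. ■

## VII. Solving Regular Instances in Almost Linear Time

Fig. 1 keeps the phases and the exponential dual variables of [1]. As in [11], a dynamic data structure replaces the searches. As in [18], the dual variables receive random increments, so only some of the patterns have to be realized.

The algorithm takes a number $\Delta\ge\max\{\lambda^*,w_{\max}\}$, where $w_{\max}:=\max_iw_i$. Its other parameters are

$$\eta:=\frac{\epsilon}{30A},\qquad\theta:=\ln(m\nu^3),\qquad M:=\Big\lceil\frac{\theta}{\epsilon\eta}\Big\rceil.$$

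```
(1) Initialize z_e := 0 and y_e := 1/c(e) on every edge.
(2) Repeat M times:
(3)   For each net i:
(4)     Find a cheapest light pattern F in the K graphs.
(5)     Store a pointer to F with weight 1/M.
(6)     With probability w_i/Δ:
(7)       Draw a realization U of F.
(8)       For e ∈ U: z_e := z_e + 1, y_e := y_e exp(ε/c(e)).
(9) Return Λ := (1+ε) Δ (η + max_e z_e/(M c(e))).
```

Fig. 1. Algorithm for regular instances.

To draw a tree for net $i$, choose one of its $M$ stored patterns uniformly, realize it, and take a spanning tree. This defines the solution $x$.

*Proof of Theorem 2:* Assume that (9) holds. We first show that $x$ has congestion at most $\Lambda$.

Let $\mu_e$ be the sum of $(w_i/\Delta)\Pr[e\in U\mid F]$ over all executions of line 4 so far. Each term is the conditional probability that $z_e$ increases in that step. Hence $\exp((1-\exp(-\epsilon))\mu_e-\epsilon z_e)$ is a supermartingale with initial value one.

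We have $1-\exp(-\epsilon)\ge\epsilon/(1+\epsilon)$. By Markov's inequality, with probability at least $1-\nu^{-3}$, all edges satisfy at the end

$$\mu_e\le(1+\epsilon)(z_e+\theta/\epsilon)\le(1+\epsilon)(z_e+\eta M).$$

The relative congestion of $e$ under $x$ is at most $\Delta\mu_e/(Mc(e))\le\Lambda$. In particular, $\lambda^*\le\Lambda$.

Next we bound $\Lambda$. Let $\Phi_j$ be the value of

$$\sum_ec(e)y_e=\sum_e\exp(\epsilon z_e/c(e))$$

after phase $j$, so that $\Phi_0=m$. By (8) and $c(e)\ge1$, the step for net $i$ increases this sum by at most $\epsilon(1+\epsilon)(w_i/\Delta)\operatorname{opt}_i(y)$ in conditional expectation.

The variables $y$ only grow, so $\operatorname{opt}_i(y)$ is at most its value at the end of the phase. By (9),

$$\mathbb E\Phi_j\le\mathbb E\Phi_{j-1}+\beta\,\mathbb E\Phi_j,\qquad\beta:=\epsilon(1+\epsilon)(1+2\epsilon)\frac{\lambda^*}{\Delta}\le2\epsilon.$$

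It follows that $\mathbb E\Phi_M\le m\exp(\beta M/(1-2\epsilon))$. By Markov's inequality, with probability at least $1-\nu^{-3}$,

$$\frac{z_e}{Mc(e)}\le(1+O(\epsilon))\frac{\lambda^*}{\Delta}+\eta\qquad\text{for all }e.\tag{11}$$

Consequently,

$$\Lambda\le(1+O(\epsilon))\lambda^*+3\eta\Delta.\tag{12}$$

Inequality (11) also shows that all realizations drawn in line 7 have $\sum_ez_e=O(mM)$ edges in total. We have $m=O(n)$, and both $K$ and $M$ are polylogarithmic in $\nu$. By Lemma 6, one run takes time $\nu^{1+o(1)}$.

It remains to choose $\Delta$. Start with $\Delta=\sum_iw_i$, which is at least $\lambda^*$. As long as $\Delta/2\ge\max\{\Lambda,w_{\max}\}$, halve $\Delta$ and run the algorithm again. There are at most $1+\log_2k$ runs, so the total failure probability is $O(1/\nu)$.

The edges at a terminal have total capacity at most $5L\kappa$. Hence $w_{\max}\le5A\lambda^*\le5A\Lambda$, and the last run has $\Delta\le10A\Lambda$. Now (12) gives $\Lambda\le(1+O(\epsilon))\lambda^*+\epsilon\Lambda$, which is the required ratio.

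Finally, $G$ has bounded degree, so a spanning tree of $U$ has $\Omega(|U|)$ edges. Lemma 6 then gives the time to draw a tree. ■

## VIII. Necessity of the Via Condition

*Theorem 4:* If (3) is dropped, it is NP-hard to approximate (1) within a factor of 1.01. This holds for complete grids with two layers and a single net of width one.

*Proof:* The Steiner tree problem is NP-hard to approximate within any factor below $96/95$ [8]. A $\sigma$-approximation for maximum fractional Steiner tree packing in capacitated graphs gives a $\sigma$-approximation for the Steiner tree problem [10]. For one net of width one, the maximum packing has value $1/\lambda^*$. It therefore suffices to simulate an arbitrary connected graph $\Gamma$ with positive capacities $c_j$.

Take one row for each vertex of $\Gamma$ and one column for each edge. The lower layer contains all horizontal wires, and the upper layer contains all vertical wires. Every wire has capacity $\sum_jc_j$. In the column of edge $j=uv$, the vias in rows $u$ and $v$ have capacity $c_j$. All other vias have positive capacities with sum at most $10^{-4}\min_jc_j$. Each terminal is placed on the lower layer of its row.

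Every packing in $\Gamma$ gives one of the same value in the grid. Conversely, take a packing in the grid and discard the trees that use a small via. This loses at most a fraction $10^{-4}$ of the optimum for $\Gamma$, which is at least $\min_jc_j$. Each remaining tree connects the terminals in $\Gamma$ through the edges whose two vias it uses. This gives a feasible packing in $\Gamma$, and a ratio of 1.01 in the grid yields a ratio below $96/95$. ■

Randomized approximation schemes are likewise excluded unless NP is contained in BPP.

The same construction works with lengths. Give the wires length zero, give the two vias of each edge half its length, and make all other vias very long. This shows that the Steiner tree problem is APX-hard on two layers. Since (3) does not restrict the dual variables, Theorem 1 cannot be obtained just by inserting a better general Steiner tree subroutine into [1], [5], or [6].

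## IX. Conclusion

With a bounded number of layers and the via condition, fractional global routing can be approximated arbitrarily well, although the Steiner tree problem on the same graphs is APX-hard. For regular instances, almost linear time suffices.

The results are theoretical: the constants are large, and we report no experiments. They do not cover nets whose admissible trees are restricted, for example by timing constraints. It remains open whether almost linear time is possible under the via condition alone.
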